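# Thrust Required to Pull a Flexible Tether Taut along a Prescribed Quadrotor Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a tether of $n\ge2$ uniform rigid links when the quadrotor at its end follows a prescribed path exactly. The required thrust is singular where the tether is folded onto a line and where it is taut, and the two cases behave in opposite ways. If a path inside the workspace crosses the radii of the folded configurations transversally, then almost every motion passes them, although some motion does not. Suppose further that there is no drag, that the slack $s$ and its rate tend to zero, and that the velocity and acceleration of the path are bounded and integrable. Then, for almost every initial state, the kinetic energy is asymptotic to $H/s$ with $H>0$, and the thrust is of order $H/s^2$. The distribution of $H$ is computed exactly, and it is the same for all such paths. For an exponential approach to the upright position at rate $\gamma$, with linear drag at rate $\nu$, the thrust is bounded for almost every initial state if $\gamma\le\nu$, and for almost none if $\gamma>\nu$.

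## I. Introduction

A tether can supply a quadrotor with power and a data link, at the price of attaching a long, lightly damped mechanism to it. Much of the control literature removes the motion of this mechanism by assuming that the tether is taut [2]–[4]. Lee [1] instead modeled it as a spatial chain of rigid links. Flatness and trajectory tracking were later obtained for a variant with lumped masses [5].

The controller for the flexible tether in [1] has two stages. First, output feedback linearization brings the quadrotor to within a fraction $\delta$ of its highest position, along a path that does not depend on the shape of the tether. A linear controller then takes over. Lee points out that the first stage need not damp the tether. This paper asks what it does to the tether: *how much thrust is needed to take up the slack along a prescribed path, and does a smaller $\delta$ bring the state closer to the equilibrium?*

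The closest earlier results concern redundant manipulators. O'Neil and Chen showed that acceleration-level inverses of the kinematics can diverge near a singularity, and related the growth of the joint velocities to the smallest singular value of the Jacobian [6], [7]. Other work modifies the control law in order to cross a singularity [8]. Adiabatic invariance [9] also suggests that the energy should grow as the slack shrinks. Here, however, the path need not be slow, there are $2n-3$ internal degrees of freedom, and the space of shapes may change topology before it collapses to a point. We know of no earlier result that determines how many initial states diverge in this situation, or gives the distribution of their growth constants.

In short, the contributions are (i) a proof that the unmodified control law passes transversally crossed folded configurations for almost every initial state, which replaces an invertibility assumption of [1] that does not hold, (ii) the exact growth law near the taut configuration, together with its distribution over the initial states, and (iii) for exponential paths, a sharp drag threshold and a description of the exceptional motions with bounded thrust.

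Several tools are borrowed. The rescaling is that used for expanding force fields [10], and is in the spirit of McGehee's blow-up [11]. Proving that a singularity is improbable by conservation of phase volume follows Saari [12]. The limiting system is Jacobi's problem on a quadric [13].

As in [1], the links are inextensible and may carry compression, and contact is ignored. The path is fixed independently of the internal state of the tether, so the results do not restrict controllers that deviate from it to damp the tether.

## II. Dynamics of a Tether along a Prescribed Path

Link $i$ has mass $m_i>0$, length $l_i$, and direction $q_i\in\mathsf S^2$. The joints are at $x_0=0$ and $x_i=\sum_{j\le i}l_jq_j$. The quadrotor has mass $m$ and position $X(q)=x_n$, and gravity acts along $e_3$. Throughout,

$$n\ge2,\qquad d=2n-3,\qquad L=\sum_i l_i,\qquad L_0=\max\{0,\,2\max_i l_i-L\}.$$

### A. Euler–Lagrange equations

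The kinetic energy is $\mathcal T=\frac12|\dot q|^2$, where

$$|\dot q|^2=m\|\dot x_n\|^2+\sum_i\frac{m_i}{3}\left(\|\dot x_{i-1}\|^2+\dot x_{i-1}\cdot\dot x_i+\|\dot x_i\|^2\right).$$

This defines a Riemannian metric $\langle\cdot,\cdot\rangle$ on $(\mathsf S^2)^n$, while $\|\cdot\|$ denotes the Euclidean norm. The potential is $\mathcal U=-g\sum_iM_{g_i}l_i\,e_3\cdot q_i$, with $M_{g_i}=m+\frac12m_i+\sum_{j>i}m_j$. The equation of motion is

$$\nabla_t\dot q=-\nabla\mathcal U-\nu\dot q+DX^*u. \tag{1}$$

Here $u\in\mathbb R^3$ is the thrust and $\nu\ge0$ is a rate of linear drag. The model of [1] has $\nu=0$. The attitude enters (1) only through $u$, so lower bounds on $\|u\|$ also hold for the full quadrotor model whenever it follows the path exactly.

For $x=X(q)$, we obtain

$$\ddot x=DX\,DX^*u+\nabla^2X(\dot q,\dot q)-DX\,\nabla\mathcal U-\nu\dot x. \tag{2}$$

The matrix called $\mathcal B(q)$ in [1] is therefore $-DX\,DX^*$.

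**Proposition 1.** *The matrix $\mathcal B(q)$ is singular if and only if the tether is collinear, i.e., $q_i=\pm q_1$ for all $i$.*

*Proof.* Its kernel is that of $DX^*$, which consists of the vectors parallel to every $q_i$. ∎

This is a familiar fact about linkages [14]. It shows that Assumption 1 of [1], that $\mathcal B$ is invertible whenever $\|x\|<L$, fails for every $n\ge2$ at the folded configurations.

### B. Internal dynamics

The numbers $\sum_i\pm l_i$ that lie in $(L_0,L)$ are called *critical radii*. A smooth path $x:[0,t_f)\to\mathbb R^3$, with $t_f\le\infty$, is *regular* if

- $L_0<\|x(t)\|<L$ for all $t$,
- $\|x(0)\|$ is not a critical radius, and
- $\frac{d}{dt}\|x\|\ne0$ whenever $\|x\|$ is a critical radius.

Its *slack* is $s=L-\|x\|$, and we write $b=\|\dot x\|+\|\ddot x\|$.

A *motion* along the path is a solution of (1) that satisfies $X(q)=x(t)$ and is never collinear. Its thrust is determined by (2). It is *complete* if it exists on $[0,t_f)$. The state belongs to the $2d$-dimensional space

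$$\Sigma_t=\{(q,\dot q)\mid X(q)=x(t),\ DX\dot q=\dot x(t)\}.$$

Let $\mu_t$ be the product of the Riemannian volume on the shapes and the Euclidean volume on the affine space of velocities. "Almost every" refers to $\mu_0$.

Two facts are used repeatedly. First, the motions solve the Euler–Lagrange equations of $e^{\nu t}(\mathcal T-\mathcal U)$ on the moving constraint. By Liouville's theorem, their flow preserves $e^{d\nu t}\mu_t$.

Second, away from the collinear configurations, (2) gives $\|u\|\le C(1+\mathcal T)$, while $\frac d{dt}(\mathcal T+\mathcal U)=u\cdot\dot x-2\nu\mathcal T$. By Gronwall's inequality, a motion can be continued, forward or backward, as long as it stays away from those configurations.

## III. Passage through Folded Configurations

**Proposition 2.** *Consider a regular path and any $\nu\ge0$. Almost every initial state gives a complete motion. Every initial state does so if and only if the path meets no critical radius. If it first meets one at time $t_*$, then some motion tends to a folded configuration as $t\to t_*$, with $\liminf (t_*-t)^2\|u\|>0$.*

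*Proof.* See Appendix B. ∎

Counting the codimension of the folded configurations is not enough here, because the velocity can become unbounded near them. Indeed, the taut configurations have the same codimension, and the next section shows that they affect almost every motion.

## IV. Approach to the Taut Configuration

### A. Problem Formulation

A regular path is a *soft approach* if $s\to0$ and $\dot s\to0$ as $t\to t_f$, and $b$ is bounded and integrable on $[0,t_f)$. It may take finite or infinite time, and it need not end above the anchor.

Let $y_i\in\mathbb R^2$ be the lateral displacement of joint $i$ from the line joining the anchor to the quadrotor. It is resolved in a frame that follows this line without twisting, and $y_0=y_n=0$. With $\Delta_i=y_i-y_{i-1}$, define the quadratic forms

$$\mathsf M=\sum_i\frac{m_i}{3}\left(\|y_{i-1}\|^2+y_{i-1}\cdot y_i+\|y_i\|^2\right),$$

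$$\mathsf K=\sum_i\frac{\|\Delta_i\|^2}{l_i},\qquad \mathsf W=g\sum_iM_{g_i}\frac{\|\Delta_i\|^2}{l_i}.$$

Let $0<\alpha_1\le\dots\le\alpha_{n-1}$ be the eigenvalues of $\mathsf K$ relative to $\mathsf M$, each of which occurs once per lateral direction, and let $\kappa=\alpha_{n-1}/\alpha_1$. Let $\mathcal E=\{y\mid\mathsf K(y)=2\}$ be the $d$-dimensional ellipsoid with the metric induced by $\mathsf M$. The volume of the unit ball in $\mathbb R^d$ is denoted by $\omega_d$.

### B. Tether without Drag $(\nu=0)$

**Proposition 3.** *Consider a soft approach with $\nu=0$. For every complete motion, the limit $H=\lim_{t\to t_f}s\mathcal T$ exists and is finite. Moreover:*

*(i) For every $\eta\ge0$,*

$$\mu_0\{H\le\eta\}=\omega_d\,\mathrm{area}(\mathcal E)\,(2\eta)^{d/2}. \tag{3}$$

*In particular, $H>0$ for almost every initial state.*

*(ii) The thrust satisfies*

$$\frac H\kappa\le\liminf s^2\|u\|\le\limsup s^2\|u\|\le\kappa H,\qquad \int_0^t\|u\|=(H+o(1))\int_0^t\frac1{s^2}.$$

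*(iii) Let $d\tau=dt/s$. For any $\tau_k\to\infty$, a subsequence of the curves $\tau\mapsto(y/\sqrt s)(\tau_k+\tau)$ converges locally uniformly to a geodesic of $\mathcal E$ with speed $\sqrt{2H}$.*

*Proof.* See Appendix C. ∎

The right side of (3) does not involve the path, gravity, or the mass of the quadrotor. A different path can change which initial states have small $H$, but it cannot change their volume, however slowly it is flown. By (iii), the limiting motion is a geodesic flow on an ellipsoid with pairwise equal axes, which is integrable [13].

Now consider the first stage of the controller in [1]. With $x_d=-Le_3$, it imposes

$$\ddot e_x+k_{\dot x}\dot e_x+k_xe_x=0,\qquad e_x=x-e^{-\gamma t}x(0)-(1-\delta)(1-e^{-\gamma t})x_d.$$

For fixed $x(0)$ and $\dot x(0)$, this defines a path $x^\delta$ for each $\delta\ge0$.

**Proposition 4.** *Let $\nu=0$. Suppose that the roots of $\lambda^2+k_{\dot x}\lambda+k_x$ have real parts less than $-\gamma$, and that $x^0$ is regular. Take an initial state whose motion along $x^0$ is complete with $H>0$, which is the case for almost every state. Then its motion along $x^\delta$ exists for all time when $\delta>0$ is small, and*

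$$\lim_{\delta\to0}\,\limsup_{t\to\infty}|\delta L\,\mathcal T-H|=0,\qquad \liminf_{\delta\to0}\,\liminf_{t\to\infty}(\delta L)^2\|u\|\ge\frac H\kappa .$$

*There is also a neighborhood of the upright equilibrium that these motions never enter, for all small $\delta$.*

*Proof.* See Appendix D. ∎

Thus, reducing $\delta$ and switching later does not deliver the state arbitrarily close to the equilibrium. This does not conflict with the successful simulation in [1], since the region of attraction of the linear controller may be large.

### C. Tether with Linear Drag $(\nu\ge0)$

A regular path on $[0,\infty)$ is an *exponential approach* at rate $\gamma>0$ if $x-x_d-e^{-\gamma t}a$ and its first two derivatives are $O(e^{-\beta t})$, for some $\beta>\gamma$ and some $a\in\mathbb R^3$ with $a\cdot e_3>0$. The path $x^0$ in Proposition 4 is of this type. Below, $\asymp$ means that the ratio stays between positive constants for large $t$.

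**Proposition 5.** *Consider the complete motions along an exponential approach at rate $\gamma$.*

*(i) If $\gamma\le\nu$, each of them has bounded thrust and converges to the upright equilibrium.*

*(ii) If $\gamma>\nu$, the finite limit $H=\lim e^{2\nu t}s\mathcal T$ exists and satisfies (3). When $H>0$,*

$$\|u\|\asymp e^{2(\gamma-\nu)t},\qquad \mathcal T\asymp e^{(\gamma-2\nu)t}.$$

*When $H=0$, the motion converges to the upright equilibrium and $u\to-T_\infty e_3$, where $T_\infty$ is an eigenvalue of $\mathsf W-\frac14\gamma(\gamma-2\nu)\mathsf M$ relative to $\mathsf K$.*

*(iii) If $\gamma>\nu$, the set $\{H=0\}\subset\Sigma_0$ has Hausdorff dimension at most $d=\frac12\dim\Sigma_0$. If, in addition, the path meets no critical radius, this set has dimension exactly $d$ and contains a state with every initial shape.*

*Proof.* See Appendix E. ∎

For $\nu<\gamma<2\nu$, almost every motion comes to rest while its thrust diverges.

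For $\nu=0$, the inequalities $\mathsf W\le gM_{g_1}\mathsf K$ and $\mathsf K\le\alpha_{n-1}\mathsf M$ give

$$T_\infty\le gM_{g_1}-\frac{\gamma^2}{4\alpha_{n-1}}.$$

Here $gM_{g_1}$ is the weight above the midpoint of the first link. Hence, along an exponential approach without drag, every complete motion with bounded thrust ends with that link in compression.

### D. Numerical Example

Take the parameters of [1] with five equal links: $m=0.755\,\mathrm{kg}$, $m_i=0.06\,\mathrm{kg}$, and $l_i=1\,\mathrm m$. The critical radii are $1\,\mathrm m$ and $3\,\mathrm m$, so the maneuver in [1], which starts at $\|x\|\approx2.5\,\mathrm m$, crosses one of them. For equal links,

$$\alpha_k=\frac{6}{m_1l_1}\,\frac{1-\cos(k\pi/n)}{2+\cos(k\pi/n)},$$

which gives $\alpha_1\approx6.80\,(\mathrm{kg\,m})^{-1}$ and $\kappa\approx22.3$.

For an ascent along the vertical axis with $\nu=0$, the angular momentum $j$ about that axis is conserved. The moment of inertia about it is $\mathsf M(y)\le\mathsf K(y)/\alpha_1\le2s/\alpha_1$. By the Cauchy–Schwarz inequality,

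$$s\mathcal T\ge\tfrac14\alpha_1j^2\quad\text{at all times.}$$

If $j=0.3\,\mathrm{kg\,m^2/s}$, then $H\ge0.15\,\mathrm{J\,m}$. At the slack corresponding to $\delta=0.01$, the kinetic energy is at least $3\,\mathrm J$ and the thrust scale $H/s^2$ is at least $60\,\mathrm N$. At $\delta=0.001$, these become $30\,\mathrm J$ and $6\,\mathrm{kN}$. The total weight is about $10.3\,\mathrm N$.

## Appendix

### A. Reduction to a Scalar Constraint

The letters $C,c,\epsilon$ denote positive constants that may change from line to line.

*Rotating frame.* The map $X/\|X\|$ commutes with rotations, so it is a submersion where $X\ne0$. Hence

$$\mathsf P=\{p\mid X(p)\text{ is a positive multiple of }-e_3\}$$

is a manifold of dimension $2n-2$. Give it the induced metric and let $\phi=L-\|X\|$.

Put $\bar x=x/\|x\|$. Choose $S(t)\in\mathsf{SO(3)}$ with $-Se_3=\bar x$ and angular velocity $\bar x\times\dot{\bar x}$. Writing $q=Sp$, we have $S^T\dot q=\dot p+Y(t,p)$, where $Y$ is the velocity due to the rotating frame.

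The Lagrangian is $\frac12|\dot p+Y|^2-V$, with $V(t,p)=\mathcal U(Sp)$. The virtual work of the thrust is $-T\,d\phi$, where $T=u\cdot\bar x$. Therefore

$$\nabla_t\dot p=-T\nabla\phi+F,\qquad F=-\nabla V-\nu\dot p+B\dot p+F_0,\qquad \phi(p)=s(t), \tag{4}$$

with $B$ skew-symmetric. While $\dot x$ and $1/\|x\|$ are bounded, the terms $Y,B,F_0,\partial_tV$ and their first derivatives in $p$ are $O(b)$.

Let $u^\perp=u-T\bar x$. Rigid rotations move $X$ in every direction normal to $\bar x$, so $|DX^*u^\perp|\ge c\|u^\perp\|$. Also $|DX^*\bar x|\le C\sqrt s$, because $s=\frac12\sum l_i\|q_i-\bar x\|^2$. Taking the dot product of (2) with $u^\perp$ gives

$$\|u^\perp\|\le C\left(b+|\dot q|^2+|\nabla\mathcal U|+\sqrt s\,|T|\right). \tag{5}$$

*Critical points.* The critical points of $\phi$ are the configurations $p_i=-\epsilon_ie_3$, where $\epsilon_i=\pm1$ and $\rho=\sum\epsilon_il_i>0$. Near one of them,

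$$\phi=L-\sum_i\epsilon_i\sqrt{l_i^2-\|\Delta_i\|^2},\qquad \sum_i\Delta_i=0.$$

The Hessian is the restriction of $\sum\epsilon_i\|\Delta_i\|^2/l_i$ to $\sum\Delta_i=0$. With respect to this form, the orthogonal complement of that subspace is $\{\Delta_i=\epsilon_il_i\zeta\mid\zeta\in\mathbb R^2\}$, on which the form equals $\rho\|\zeta\|^2$.

If $k$ of the signs are positive, the Hessian is therefore nondegenerate with signature $(2k-2,\,2n-2k)$. The cases $k=1$ and $k=n$ give $\rho=L_0$ and $\rho=L$. Thus the Hessian is indefinite at every critical radius. At the taut point it is $\mathsf K$, the metric is $\mathsf M$, and the Hessian of $\mathcal U$ is $-\mathsf W$.

*Basic identities.* Suppose $s(t)$ approaches a critical value $\phi_*$ from one side. Set

$$\psi=\pm(\phi-\phi_*),\qquad \sigma=\pm(s-\phi_*),\qquad \Theta=\pm T,$$

with the sign that makes $\sigma>0$. By the Morse lemma, each critical point on this level has coordinates $z$ in which $\psi=\frac12z^TAz$ and the metric is $I+O(\|z\|)$. The vector field $Z=z/2$ satisfies $d\psi(Z)=\psi$ and $\nabla Z=\frac12I+O(\|z\|)$.

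At the taut point, $\phi=\frac12y^TK(y)y$ with $K(y)$ smooth, even and positive-definite. We take $z$ to be a linear image of $K(y)^{1/2}y$. The half-turn $y\mapsto-y$ is an isometry, so the metric is even in $z$. Consequently,

$$\nabla Z=\tfrac12I+O(s),\qquad c\,s\le\|z\|^2\le C\,s\quad\text{near the taut point,} \tag{6}$$

and the eigenvalues of $A$ there are the $\alpha_k$.

Define $E=\frac12|\dot p|^2$, $h=\sigma E$, and $J=\langle Z,\dot p\rangle$. From (4),

$$\Theta|\nabla\psi|^2=\nabla^2\psi(\dot p,\dot p)+\langle\nabla\psi,F\rangle-\ddot\sigma, \tag{7}$$

$$\dot E=-\Theta\dot\sigma+\langle F,\dot p\rangle,\qquad \dot J=\langle\nabla_{\dot p}Z,\dot p\rangle-\Theta\sigma+\langle Z,F\rangle. \tag{8}$$

For any function $\chi$, the quantity $G=h-\dot\sigma\chi J$ then satisfies

$$\dot G=\dot\sigma\left[E-\chi\langle\nabla_{\dot p}Z,\dot p\rangle-(1-\chi)\Theta\sigma-\dot\chi J-\chi\langle Z,F\rangle\right]+\sigma\langle F,\dot p\rangle-\ddot\sigma\chi J. \tag{9}$$

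When $\chi=1$, the thrust drops out and the first two terms in the bracket cancel to leading order. In coordinates, (4) reads

$$\ddot z=-\Theta\left(Az+O(\|z\|^2)\right)+O(1+\|\dot z\|^2). \tag{10}$$

**Lemma 1.** *Suppose that $\sigma\to0$ and $\dot\sigma\to-v$ as $t\to t_*\le\infty$, while $b$, $h$ and $\xi=z/\sqrt\sigma$ stay bounded. Let $d\tau=dt/\sigma$, and denote $d/d\tau$ by a prime. For any $\tau_k\to\infty$, a subsequence of $\xi(\tau_k+\cdot)$ converges in $C^1_{\rm loc}$ to a bounded solution on $\mathbb R$ of*

$$\xi''=\frac{v^2}4\xi-\Lambda A\xi,\qquad \xi^TA\xi=2,\qquad \Lambda=\frac{\xi'^TA\xi'+v^2/2}{\|A\xi\|^2}. \tag{11}$$

*Furthermore, $\sigma^2\Theta=\Lambda(\xi,\xi')+o(1)$.*

*Proof.* Since $\dot\sigma$ is bounded and $\sigma\to0$, we have $\tau\to\infty$. The derivative $\xi'=\sqrt\sigma\,\dot z-\frac12\dot\sigma\xi$ is bounded, and so is $\sigma^2\Theta$ by (7). From (10),

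$$\xi''=\sigma^{3/2}\ddot z+\left(\tfrac14\dot\sigma^2-\tfrac12\sigma\ddot\sigma\right)\xi=\tfrac14v^2\xi-\sigma^2\Theta A\xi+o(1).$$

Differentiating $\xi^TA\xi=2$ twice gives the formula for $\sigma^2\Theta$. The Arzelà–Ascoli theorem completes the proof. ∎

### B. Proof of Proposition 2

The crossing times are isolated, and by Section II-B a motion can end only at one of them. Fix a crossing time $t_*$. Then $\dot\sigma\to-v<0$, so $\sigma$ is comparable to $t_*-t$.

*Step 1: the configuration converges.* For a large constant $K$, choose a smooth compactly supported function $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,K]$ and satisfies $r|\chi_0'(r)|\le1/K$. Put $\chi=\chi_0(\|z\|/\sqrt\sigma)$ in each of the finitely many Morse charts, and $\chi=0$ elsewhere.

For $t$ near $t_*$, we have

$$E-\chi\langle\nabla_{\dot p}Z,\dot p\rangle\ge-C_K\sqrt\sigma\,E,\qquad (1-\chi)|\Theta|\sigma\le\frac{C(1+E)}{K^2},$$

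$$|\dot\chi J|\le\frac{CE}{K}+\frac{C_K\sqrt h}{\sigma},\qquad |\chi J|\le C_K\sqrt h,$$

where $C$ is independent of $K$. The second bound follows from (7), since $|\nabla\psi|^2\ge cK^2\sigma$ wherever $\chi<1$. The terms of (9) containing $F$ or $\ddot\sigma$ are at most $C_K(1+h)$.

Take $K$ large, and then $t$ close to $t_*$. Since $\dot\sigma<0$,

$$\dot G\le\frac{|\dot\sigma|}{\sigma}\left(\frac h4+C\right),\qquad h\le2G+C.$$

It follows that $\sqrt\sigma\,(G+C')$ is nonincreasing for a suitable $C'$. Hence $h\le C\sigma^{-1/2}$, and $|\dot p|\le C\sigma^{-3/4}$ is integrable. So $p(t)$ has a limit. If this limit is not a critical point, the motion continues through $t_*$.

*Step 2: bounds for a motion with $z\to0$.* By (7) and (10),

$$\frac12\frac{d^2}{dt^2}\|z\|^2\ge\|\dot z\|^2-C\left(\frac{\sigma}{\|z\|^2}+\|z\|\right)(1+\|\dot z\|^2).$$

Also $\|\dot z\|\ge c/\|z\|$, since $z^TA\dot z=\dot\sigma$. Thus there are constants $K_0,r_0$, independent of the motion, such that for $K\ge K_0$ the function $w=\|z\|^2-K(t_*-t)$ satisfies

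$$\ddot w>0\quad\text{whenever } w\ge0\text{ and }\|z\|\le r_0. \tag{12}$$

Choose $t_1$ after which $\|z\|\le r_0$, and choose $K\ge K_0$ with $w(t_1)\le0$. Since $w\to0$ and (12) excludes a positive maximum, $w\le0$ on $[t_1,t_*)$. So $\xi$ is bounded.

Now (9) with $\chi=1$ gives $|\dot G|\le C\sigma^{-1/2}(1+h)$, and $|G-h|\le C\sqrt h$. By Gronwall's inequality $h$ is bounded, and Lemma 1 applies.

*Step 3: these motions form a null set.* Split $\xi=\xi_++\xi_-$ along the positive and negative eigenspaces of $A$. Both are nontrivial. Along (11),

$$(\xi'^TA\xi')'=-\Lambda\,(\|A\xi\|^2)',$$

so $\Lambda\|A\xi\|^4$ is constant. This is Joachimsthal's integral, and it shows that $\Lambda$ has constant sign.

If $\Lambda\le0$, then $(\|\xi_+\|^2)''\ge\frac12v^2\|\xi_+\|^2$. A bounded convex function on $\mathbb R$ is constant, so $\xi_+\equiv0$, contrary to $\xi^TA\xi=2$. Hence $\Lambda>0$, and the same argument gives $\xi_-\equiv0$. By Lemma 1, the original motion satisfies

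$$\xi_-\to0,\qquad \xi_-'\to0,\qquad \liminf\sigma^2\Theta>0. \tag{13}$$

Let $U_{k,\eta}(t)\subset\Sigma_t$ be the set where $\|\xi\|+\|\xi'\|\le k$ and $\|\xi_-\|\le\eta$. Positions scale by $\sqrt\sigma$ and velocities by $1/\sqrt\sigma$. Therefore, uniformly in $t$,

$$\mu_t(U_{k,\eta}(t))\le C_k\,\mathrm{area}\{\xi\mid\xi^TA\xi=2,\ \|\xi\|\le k,\ \|\xi_-\|\le\eta\},$$

and the right side tends to zero with $\eta$.

A motion that ends at $t_*$ with $\limsup(\|\xi\|+\|\xi'\|)<k$ eventually stays in $U_{k,\eta}(t)$, for every $\eta>0$. By invariance of the measure and Fatou's lemma, these motions form a null set. A countable union over $k$ and over the crossing times proves the first assertion.

Steps 1–3 also apply backward in time, since the sign of $\nu$ was not used. Hence, when $t$ is not a crossing time, the flow is a bijection between subsets of full measure of $\Sigma_0$ and $\Sigma_t$, and it carries $\mu_0$ to $e^{d\nu t}\mu_t$.

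*Step 4: some motion ends at the first crossing.* We use Ważewski's retract argument [15]. Take $K\ge K_0$ so large that $w<0$ wherever $z_-=0$. Take $t_1$ so close to $t_*$ that $K(t_*-t_1)<r_0^2$.

At time $t_1$, consider the shapes with $w\le0$ whose component $z_+$ lies on a fixed ray. They are parameterized by $z_-$ in a solid ellipsoid $\mathsf D$, and $w=0$ on its boundary. Assign admissible velocities continuously over $\mathsf D$, with $\dot w>0$ on the boundary.

Suppose that each of these motions reaches $w=0$ before $t_*$. By (12), $w$ becomes positive immediately afterward, so the first such time is continuous on $\mathsf D$. Evaluating $z_-/\|z_-\|$ at that time gives a continuous map from $\mathsf D$ to a sphere that is a homeomorphism on $\partial\mathsf D$. No such map exists.

Hence some motion has $w<0$ up to $t_*$, and so $z\to0$. It extends backward to time $0$, and (13) gives the bound on its thrust. ∎

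### C. Proof of Proposition 3

Here $\sigma=s$ and $\Theta=T$. Take $\chi=1$ and put $\tilde G=G+sV$. The terms $s\langle\nabla V,\dot p\rangle$ cancel in the derivative of $\tilde G$. Using (6), (9), $|J|\le C\sqrt h$, and $|\dot s|+|\ddot s|\le Cb$, we obtain

$$|\dot{\tilde G}|\le Cb\,(1+h),\qquad |\tilde G-h|\le C(s+|\dot s|)(1+h).$$

Therefore, for $t_1$ sufficiently close to $t_f$ and all $t_2\ge t_1$,

$$\left|\log\frac{1+h(t_2)}{1+h(t_1)}\right|\le C\left(\sup_{t\ge t_1}(s+|\dot s|)+\int_{t_1}^{t_f}b\,dt\right). \tag{14}$$

Neither $C$ nor the range of $t_1$ depends on the motion. Thus $h$ has a finite limit. This limit is $H$, because

$$s\mathcal T=h+O(\sqrt s\,(1+h)). \tag{15}$$

(i) The level set $\phi=s$ has area $s^{d/2}(\mathrm{area}(\mathcal E)+o(1))$. The component of $\dot p$ normal to it has length $|\dot s|/|\nabla\phi|$, and contributes $O(\dot s^2)$ to $h$. So for $\eta>0$, the velocities with $h\le\eta$ form a ball of radius $\sqrt{2(\eta+o(1))/s}$, uniformly over the shapes. Hence

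$$\mu_t\{h\le\eta\}\to\omega_d\,\mathrm{area}(\mathcal E)(2\eta)^{d/2}.$$

By (14), for $0<\eta_1<\eta<\eta_2$ and $t$ close to $t_f$,

$$\{h(t)\le\eta_1\}\subset\{H\le\eta\}\subset\{h(t)\le\eta_2\}.$$

The bijection in Step 3 of Appendix B now gives (3) for $\eta>0$. The case $\eta=0$ follows by monotonicity.

(ii) The numbers $|\nabla\phi|^2/(2s)$ and $\nabla^2\phi(\dot p,\dot p)/|\dot p|^2$ lie within $O(\sqrt s)$ of $[\alpha_1,\alpha_{n-1}]$. So (7) and (5) give

$$\frac h\kappa-C\sqrt s(1+h)\le s^2T\le\kappa h+C\sqrt s(1+h),\qquad s^2\|u^\perp\|\le C\sqrt s(1+h). \tag{16}$$

This proves the pointwise bounds, and it shows that $\|u\|=T+o(s^{-2})$. Next, by (6) and (8),

$$\frac d{dt}\frac Js=\frac{H+o(1)}{s^2}-T.$$

Here $J$ is bounded and $\int s^{-2}$ diverges. Also $1/s=o(\int s^{-2})$, because $\dot s\to0$. Integration gives the formula for the total impulse.

(iii) Apply Lemma 1 with $v=0$. Then (11) is the geodesic equation on $\xi^TA\xi=2$, and $\|\xi'\|^2\to2H$. Up to an error $O(\|y\|^3)$, the map $y\mapsto z$ is a linear isometry that takes $\mathcal E$ to this ellipsoid. ∎

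### D. Proof of Proposition 4

By linearity, $x^\delta=x^0-\delta\,\theta(t)x_d$, where $\theta-1$, $\dot\theta$ and $\ddot\theta$ are $O(e^{-\gamma t})$. For large $t$ and small $\delta$, the derivative of the slack with respect to $\delta$ lies between positive constants. Hence, for $t\ge t_1$ with $t_1$ large,

$$0<s^\delta\le C(\delta+e^{-\gamma t}),\qquad b^\delta\le Ce^{-\gamma t},\qquad \lim_{t\to\infty}s^\delta=\delta L.$$

In particular, $x^\delta$ meets no critical radius after $t_1$.

On $[0,t_1]$, the motion along $x^0$ stays away from the collinear configurations. So the motion along $x^\delta$ exists there for small $\delta$, and converges to it as $\delta\to0$. It then exists for all time.

The derivations of (14)–(16) require $s$ and $\dot s$ to be small, but do not require $s\to0$. They therefore hold uniformly in $\delta$, and (14) gives

$$\limsup_{\delta\to0}\ \sup_{t\ge t_1}|h^\delta(t)-H|\le C(1+H)e^{-\gamma t_1}.$$

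Since $t_1$ is arbitrary, (15) and (16) yield the two limits.

Finally, fix a large $t_1$. For all small $\delta$, the slack is bounded away from zero on $[0,t_1]$, and $\mathcal T\ge H/(2L)$ afterward. This gives the stated neighborhood. ∎

### E. Proof of Proposition 5

Along an exponential approach, $s\asymp e^{-\gamma t}$ and $b=O(s)$. The quantities $\dot s/s+\gamma$ and $\ddot s/s-\gamma^2$ are $O(e^{-\epsilon t})$. Also $V-\mathcal U=O(s)$ in $C^2$, so $|\nabla V|=O(\sqrt s)$. All estimates below are for large $t$.

*Step 1: two differential relations.* With $\chi=1$, (9) gives

$$\dot G=-2\nu h+O\big(s(h+\sqrt h+s)\big),\qquad G=h+O(s\sqrt h).$$

Put $N=(G+C_0s^2)^{1/2}$, with $C_0$ so large that $N\ge c(\sqrt h+s)$. Then, with constants independent of the motion,

$$|N-\sqrt h|\le Cs,\qquad |\dot N+\nu N|\le Cs(1+N). \tag{17}$$

In particular, $h$ is bounded. Since $\langle\nabla\phi,\dot p\rangle=\dot s$, equations (7) and (5) give

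$$\frac{h}{2\kappa s^2}-C\le T\le\frac{2\kappa h}{s^2}+C,\qquad \|u^\perp\|\le C\sqrt s\left(1+\frac h{s^2}\right). \tag{18}$$

Next, substitute $z=\sqrt s\,\xi$ into (4), keeping the time $t$. Let $W$ be the matrix of $\mathsf W$ in these coordinates, and let $\tilde W=W-\frac14\gamma(\gamma-2\nu)I$. Then

$$\ddot\xi=(\gamma-\nu)\dot\xi+(\tilde W-TA)\xi+O\big(e^{-\epsilon t}(1+\|\dot\xi\|^2)\big). \tag{19}$$

Eliminating $T$ by means of $\xi^TA\xi=2$ gives an equation on the ellipsoid,

$$\nabla_t\dot\xi=(\gamma-\nu)\dot\xi-\nabla\Phi+r(t,\xi,\dot\xi),\qquad \Phi=-\tfrac12\xi^T\tilde W\xi. \tag{20}$$

The remainder $r$ and its first derivatives in $(\xi,\dot\xi)$ obey the error bound in (19). Note that $\|\dot\xi\|\le C(1+\sqrt h/s)$ and $\sqrt h\le Cs(1+\|\dot\xi\|)$.

*Step 2: proof of (i).* If $\gamma<\nu$, then (17) gives $N=O(s)$. If $\gamma=\nu$, it gives $N=O(ts)$, so $\|\dot\xi\|=O(t)$. In that case (20) shows that $\frac12\|\dot\xi\|^2+\Phi$ has an integrable derivative, so $\dot\xi$ is bounded.

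In both cases $h=O(s^2)$. The thrust is bounded by (18), and $\mathcal T=O(s)$.

*Step 3: proof of (ii).* Let $\gamma>\nu$ and $\tilde N=e^{\nu t}N$. By (17), uniformly over the motions,

$$\left|\log\frac{1+\tilde N(t_2)}{1+\tilde N(t_1)}\right|\le Ce^{-(\gamma-\nu)t_1},\qquad t_2\ge t_1. \tag{21}$$

Thus $\tilde N$ converges. Its limit is $\sqrt H$, since $\sqrt{s\mathcal T}=N+O(s)$.

The proof of (3) now applies to $e^{2\nu t}h$. The normal velocity contributes $O(e^{2\nu t}\dot s^2)=o(1)$, and the radius of the velocity ball acquires a factor $e^{-\nu t}$, which cancels the weight $e^{d\nu t}$ of the invariant measure. If $H>0$, the growth rates follow from (18) and the definition of $H$.

If $H=0$, then (21) gives $N=O(s)$. Hence $\dot\xi$ is bounded and $\mathcal T=O(s)$. To show that $\xi$ converges, we use the Lyapunov argument of [16]. Let

$$\mathcal D=\|\dot\xi\|^2+\|\nabla\Phi\|^2,\qquad \mathcal V=-\tfrac12\|\dot\xi\|^2-\Phi+\eta\,\nabla\Phi\cdot\dot\xi .$$

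For small $\eta>0$, (20) gives $\dot{\mathcal V}\le-c\mathcal D+Ce^{-\epsilon t}$. Therefore $\mathcal V$ converges and $\mathcal D$ is integrable. Since $\dot{\mathcal D}$ is bounded, $\mathcal D\to0$, and $\Phi$ tends to a critical value $\Phi_\infty$.

After a linear change of variables, $\Phi=\sum\vartheta_j\zeta_j^2$ on the unit sphere. Its squared gradient in the round metric is $4\sum(\vartheta_j-\Phi)^2\zeta_j^2$. This implies $|\Phi-\Phi_\infty|\le C\|\nabla\Phi\|^2$ when $\Phi$ is close to $\Phi_\infty$. Consequently,

$$\int_t^\infty\mathcal D\le C(\mathcal V(t)-\mathcal V(\infty))+Ce^{-\epsilon t}\le C\mathcal D(t)+Ce^{-\epsilon t}.$$

So $\int_t^\infty\mathcal D$ decays exponentially. The Cauchy–Schwarz inequality on unit intervals then gives $\int^\infty\|\dot\xi\|<\infty$.

Thus $(\xi,\dot\xi)\to(\xi_*,0)$, where $\xi_*$ is a critical point of $\Phi$, i.e., $\tilde W\xi_*=T_\infty A\xi_*$ for some $T_\infty$. The normal component of (19) gives $T\to T_\infty$, and (18) gives $u^\perp\to0$.

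*Step 4: proof of (iii).* Linearize (20), with $r=0$, at a critical point $(\xi_*,0)$. The eigenvalues are the roots of

$$\lambda^2-(\gamma-\nu)\lambda+\vartheta=0,$$

where $\vartheta$ ranges over the $d$ eigenvalues of the Hessian of $\Phi$. Each pair has a positive sum, so the unstable subspace has dimension at least $d$.

Consider two solutions that remain in a small coordinate ball about $(\xi_*,0)$ for all $t\ge k$, with $k$ large. Split their difference into an unstable part $\zeta_u$ and a complementary spectral part $\zeta_c$. In suitable norms,

$$\tfrac d{dt}\|\zeta_u\|\ge3c\|\zeta_u\|-\tfrac c4(\|\zeta_u\|+\|\zeta_c\|),\qquad \tfrac d{dt}\|\zeta_c\|\le c\|\zeta_c\|+\tfrac c4(\|\zeta_u\|+\|\zeta_c\|).$$

If $\|\zeta_u\|>\|\zeta_c\|$ at time $k$, this inequality persists and $\zeta_u$ grows exponentially, which is impossible. So the states of these solutions at time $k$ form a Lipschitz graph over a subset of a space of dimension at most $d$.

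Finitely many such balls cover the critical set. By Step 3, every motion with $H=0$ eventually remains in one of them. Taking the union over integers $k$ and pulling back by the flow proves the upper bound on the dimension.

Now suppose that the path meets no critical radius. The spaces of shapes $X^{-1}(x(t))$ then form a trivial bundle of $d$-spheres over time. At a large time $t_2$, give each shape the admissible velocity $\dot p=(\dot s/s)Z$, for which $N=O(s)$. Flow backward to time $0$ and record the shape. The resulting map of spheres is homotopic to the identity, so it is surjective.

Hence, for any initial shape and every large $t_2$, one of these motions starts at that shape. By (21), it satisfies $\tilde N(t)\le Ce^{-(\gamma-\nu)t}$ on $[t_1,t_2]$, where $t_1$ and $C$ do not depend on $t_2$. As $t_2\to\infty$, a subsequence of the states at $t_1$ converges. The limiting motion has the chosen initial shape and $H=0$. Thus $\{H=0\}$ projects onto a $d$-dimensional manifold, and its dimension is exactly $d$. ∎
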